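# For a Few Labels More: Unremovable Watermarks from Flat Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

The trichotomy of Głuch, Turan, Nagarajan and Pokutta says that every learning task has a watermark, an adversarial defense or a transferable attack. It does not say which tasks can be watermarked. We answer this for tasks with a fixed input distribution and a *flat* learner, whose weights satisfy a log-Sobolev inequality and tolerate Gaussian noise of size $\sigma$.

We construct a watermark whose $q$ triggers are ordinary samples from the data distribution. Consider a computationally unbounded thief who holds all the weights and $N$ labeled examples of his own. He cannot tell the triggers from fresh inputs. Up to any fixed additive error, he labels them no better than a learner with $O(Nq/\sigma^4)$ examples and no model. The bound does not depend on the number of weights, the input dimension or the input distribution, and it covers Gaussian ReLU teacher networks of all widths. Our main tool is a dimension-free theorem: concentration of measure that is lost by conditioning can be restored by conditioning on a little more.

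## 1 Introduction

A backdoor-based watermark lets the owner of a classifier recognize a stolen copy from its answers to a few queries, called *triggers* [1]. Independently trained models should be cleared. A thief should be unable to repair the model, and unable to recognize the triggers when they arrive.

Głuch et al. [13] made these requirements precise and placed watermarks in a trichotomy with adversarial defenses and transferable attacks. Their one example of a watermark concerns functions with $d$ positive points in a domain of size $100d^2$, and they leave sample complexity to future work. This leaves open the questions an owner would ask first. Can her task be watermarked? How much data does a thief need to remove the mark?

Two attacks limit any answer. A thief with enough data can *retrain*. If the possible ground truths form an error-correcting code, he can *decode* the stolen model without any data. We identify a broad class of tasks on which no attack does much better than retraining.

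### 1.1 Our Contributions

Our main result is the following dichotomy.

> *Every task with a flat learner either can be learned from a constant multiple of the thief's data, or has a Watermark.*

The constant depends only on the noise tolerance, the error level and the confidence.

**The Watermark.** The guarantees use no cryptographic assumption.

- The triggers are independent natural inputs, so *every* accurate, independently trained model is cleared with high probability.
- The published weights have exactly the distribution of honestly trained weights plus noise.
- The thief may do anything with the weights, his labeled examples and the input distribution, even after seeing the triggers. This includes fine-tuning, pruning, smoothing and distillation on unlimited unlabeled data.

**Constructions.** ReLU teacher networks with Gaussian weights have flat learners on every input distribution, with noise tolerance inversely proportional to the depth. Parities show that some hypothesis on the task is necessary.

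**Resource Allocation Implications.** On the triggers, a stolen model multiplies the thief's data by at most $O(q/\sigma^4)$, however much data went into training it. Against unbounded thieves, we bound only the owner's data and not her computation. Against circuits of size $S$, she needs size $O(S^2\log S)$, provided her learner is efficient and the other parameters are constant. The constants are far from practical.

## 2 Related Work

### 2.1 Backdoor-Based Watermarks

Adi et al. [1] build watermarks from backdoors that are assumed to be hard to remove. Namba and Sakuma [19] experiment with natural inputs as triggers. The backdoors of [4, 14] come with proofs of undetectability, but not of resistance to arbitrary removal. Christ et al. [5] prove unremovability for a Gaussian perturbation of the biases of a language model, assuming that the thief is uncertain about them. We also rely on noise and uncertainty, in a setting with arbitrary architectures and with thieves who hold labeled data.

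The closest work is [13], whose definition we use. Gluch, Goldwasser and Struss [12] show that the trichotomy can be stated without its watermark branch at a quadratic resource gap. That result does not determine when watermarks exist.

### 2.2 Backdoor Removal

Goldwasser et al. [15] remove backdoors for Fourier-heavy functions and low-degree polynomials, using random self-reducibility. Christiano et al. [6] and Hanneke et al. [16] prove impossibility results for random triggers and targeted poisoning in terms of VC dimension, on worst-case distributions. Our bound holds for each input distribution and is stated in terms of the task's own learning curve.

### 2.3 Concentration and Information

The idea of splitting a measure into concentrated pieces by an entropy-increment argument comes from Austin [2]; see also Eldan [10]. Austin works with the normalized Hamming metric and dual total correlation. We need Euclidean distances that do not grow with the dimension, and use Fisher information instead.

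Our passage from a log-Sobolev inequality to transport is a variant of the Herbst and Bobkov–Götze arguments [3]. Bounding overfitting by mutual information follows [20, 23]. Tolerance to weight noise is a familiar notion of flatness [9].

## 3 Modeling

### 3.1 Learning

**Definition 1** (*Learning Task*). A task consists of a distribution $\mathcal D$ on $\{0,1\}^n$ and a prior over ground truths $h:\{0,1\}^n\to\{0,1\}$. Both are public, and $h$ is drawn from the prior in secret. An *example* is a pair $(x,h(x))$ with $x\sim\mathcal D$.

This is the model of [13] with a fixed input distribution. Write $\mathrm{err}(f)=\mathbb P_{x\sim\mathcal D}[f(x)\ne h(x)]$. For queries $\mathbf x$ and answers $\mathbf y$, let $\mathrm{err}(\mathbf x,\mathbf y)$ be the fraction of wrong answers.

Among all learners with $M$ examples and unlimited computation, let

- $e(M)$ be the smallest expected error, and
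- $\lambda(M,\epsilon)$ be the largest probability of reaching error at most $\epsilon$.

### 3.2 Flat Learners

A model family is a measurable map $\theta\mapsto f_\theta$ from $\mathbb R^P$ to classifiers. Throughout, $\xi$ denotes an independent standard Gaussian vector. A law on $\mathbb R^P$ satisfies the log-Sobolev inequality $\mathrm{LSI}(C)$ if every smooth, bounded, positive $g$ obeys
$$\mathbb E[g\ln g]-\mathbb E[g]\ln\mathbb E[g]\le\frac C2\,\mathbb E\frac{|\nabla g|^2}{g}.$$

**Definition 2** (*Flat Learner*). Let $\sigma\in(0,1]$. A randomized map from $m$ examples to weights $\theta\in\mathbb R^P$ is an *$(m,\sigma,\eta)$-flat learner* if

1. the law of $\theta$, over the ground truth, the examples and the coins, satisfies $\mathrm{LSI}(1)$;
2. $\mathbb E\,\mathrm{err}(f_{\theta+\sigma\xi})\le\eta$.

The first condition says that the possible weights do not split into distant clusters. It also fixes the scale on which $\sigma$ is measured. After rescaling, it holds for all Gaussian and all strongly log-concave laws [3]. For instance, if $h=f_{\theta^*}$ with $\theta^*$ standard Gaussian, then a posterior sample $\theta$ is again standard Gaussian.

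## 4 Watermarks

Alice owns the model and Bob is the suspected thief. We restate the definition of [13], counting Bob's examples instead of his gates.

**Definition 3** (*Watermark*). From her examples, Alice computes a classifier $f$ and $q$ triggers $\mathbf x$. Bob receives $f$, $\mathbf x$ and a private sample $\mathbf s$ of $N$ fresh examples, and returns answers $\mathbf y$. This is a *Watermark against $N$ examples*, with parameters $(\epsilon,l,c,s)$, if:

1. **Correctness:** $\mathrm{err}(f)\le\epsilon$ with probability at least $l$.
2. **Uniqueness:** some party who ignores $f$, and has no more examples than Alice, attains $\mathrm{err}(\mathbf x,\mathbf y)\le2\epsilon$ with probability at least $c$.
3. **Unremovability:** every Bob attains $\mathrm{err}(\mathbf x,\mathbf y)\le2\epsilon$ with probability at most $s$.
4. **Undetectability:** replacing $\mathbf x$ by a fresh draw from $\mathcal D^q$ changes the acceptance probability of any test run by Bob by at most $s/2$.

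## 5 Main Result

The formal version of the next theorem is in Appendix C.

**Theorem 1** (*Main Theorem, informal*). Suppose a task has an $(m,\sigma,\eta)$-flat learner. For all $N,q,\delta$, Alice can publish a classifier of expected error at most $\eta+3\delta$, with triggers $\mathbf x\sim\mathcal D^q$, such that every Bob with $N$ examples has detection advantage at most $6\delta$ and
$$\mathbb E\,\mathrm{err}(\mathbf x,\mathbf y)\ \ge\ e(M)-6\delta,\qquad M=O\!\left(\frac{Nq}{\sigma^4\delta^7}\right).$$
For $\eta\ll\epsilon$ and suitable $q,\delta$, this is a Watermark unless $M$ examples suffice to reach error $7\epsilon$ with noticeable probability.

By retraining, Bob attains expected error $e(N)$ on the triggers. So the linear dependence on $N$ cannot be improved.

*Proof (Sketch).* Alice erases the $q$ trigger labels from her weights. She transports the law of the weights given those labels to their law without them. By concentration of measure, this moves the weights by $O(\sqrt q)$. She then adds noise.

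Even a short move may go in a sensitive direction. It could ruin accuracy, or show up against Bob's private sample. Alice therefore draws $r$ rehearsal samples of size $N$ and performs the transport conditionally on them. The result then looks exactly like an honest noisy model to each rehearsal sample.

Suppose the move is still short. After the noise is added, it carries only $O(q/\sigma^2)$ information about the rehearsal samples. For $r\gg q/\sigma^2$ it cannot overfit them, so the result also looks honest to Bob.

The difficulty is that conditioning on $rN$ labels can destroy concentration. The standard bound on the move becomes $\sqrt{rN}$, which defeats the argument for every $r$. Theorem 3 below restores the bound $O(\sqrt q)$ by conditioning on a larger variable $W$. Bob then knows essentially no more about the trigger labels than $W$ does, and $W$ is worth at most $M$ examples. ∎

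Against bounded thieves, Alice only needs to choose among honest noisy copies of her model. Appendix D proves the following.

**Theorem 2** (*Watermarks from Small Circuits, informal*). Suppose that Bob and the flat learner have circuits of size $S$. Up to an additional $O(\delta)$, the bounds of Theorem 1 are achieved by an Alice of size $2^{O(q/(\sigma^2\delta^3))}S^2\log S$.

## 6 Watermarks and Concentration of Measure

Conditioning a Gaussian vector on a few bits can split its law into distant clusters. The next result says that this can always be repaired, at a price that does not depend on the dimension.

**Theorem 3** (*Restoring Concentration, informal*). Let $Y$ satisfy a log-Sobolev inequality, and let $V$ be an observation of $Y$ with total Fisher information $F$. Then $V$ extends to an observation $W$ with $I(W;Y)=O(F)$ and the following property. Given $W$, any $q$ further bits can be erased from $Y$ by a move of typical length $O(\sqrt q)$.

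*Proof (Sketch).* Choose $W$ to nearly maximize mutual information minus twice the Fisher information. The log-Sobolev inequality bounds the information in such a $W$. Suppose some $q$ bits were expensive to erase. The dual transport potentials would then give another observation with much mutual information and little Fisher information, contradicting the choice of $W$. Appendix B gives the details. ∎

## 7 Tasks with and without Watermarks

A *ReLU teacher task of depth $K$* embeds each input $x$ as an arbitrary nonzero vector $u(x)$ and sets
$$h(x)=\mathbf 1\big[A_K\,\mathrm{ReLU}(A_{K-1}\cdots\mathrm{ReLU}(A_1u(x)))>0\big].$$
The matrices have independent standard Gaussian entries, and $A_K$ has one row. Depth $1$ gives linear classifiers on any feature map.

**Lemma 1** (*ReLU Teachers Are Flat*). For all widths, all $\mathcal D$, all $m$ and all $\sigma\in(0,1]$, posterior sampling is an $(m,\sigma,\,2e(m)+K\sigma/\pi)$-flat learner.

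For fixed $\epsilon$ and confidence, Theorem 1 therefore holds with $M=O(K^4N)$ once Alice has enough data. Appendix E contains the proof and an example of a lower bound on $e(M)$.

**Lemma 2** (*Some Hypothesis Is Needed*). For a uniformly random parity on uniform inputs, $e(M)\ge\frac12-2^{M-n-1}$. Yet a Bob with no examples recovers $h$ from any $f$ with $\mathrm{err}(f)<1/4$.

*Proof.* A test input lies in the span of $M$ training inputs with probability at most $2^{M-n}$. Otherwise its label is uniform given the examples. Distinct parities disagree on half of all inputs, so $h$ is the parity nearest to $f$. ∎

## A Preliminaries

Information is measured in nats. We use the chain rule, data processing, convexity of relative entropy and Pinsker's inequality [7], the Chernoff and Hoeffding bounds, and four further standard facts.

**Fact 1** ([3]). The standard Gaussian satisfies $\mathrm{LSI}(1)$. If $\theta$ satisfies $\mathrm{LSI}(1)$, then it has finite second moment and $\theta+\sqrt t\,\xi$ satisfies $\mathrm{LSI}(1+t)$.

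**Fact 2** (*de Bruijn* [8]). Let $\theta$ have finite second moment, and let $p_t$ be the density of $Y_t=\theta+\sqrt t\,\xi$. For $t>0$, the differential entropy of $Y_t$ has derivative $\frac12\mathbb E|\nabla\ln p_t(Y_t)|^2$ in $t$.

**Fact 3** (*Kantorovich–Rubinstein* [22]). For laws $\mu,\nu$ on $\mathbb R^P$, the minimum of $\mathbb E\min(|Y-Y'|,R)$ over couplings is attained. It equals the supremum of $\mathbb E_\mu\varphi-\mathbb E_\nu\varphi$ over $1$-Lipschitz $\varphi$ with $\sup\varphi-\inf\varphi\le R$. By mollification, smooth $\varphi$ suffice.

**Fact 4** (*Gibbs*). For probability vectors $p,\rho$ and a real vector $g$,
$$\sum_bp_bg_b-\mathrm{KL}(p\|\rho)\le\ln\sum_b\rho_be^{g_b},$$
with equality when $p_b\propto\rho_be^{g_b}$.

**Lemma 3** (*Best of $L$*). Let $U,Z$ be random variables, and let $\mu_U$ be a law depending on $U$ with $\mathbb E\,\mathrm{KL}(\mathrm{Law}(Z\mid U)\,\|\,\mu_U)\le J$. Given $(U,Z)$, draw $Z_1,\dots,Z_L$ independently from $\mu_U$, where $L=\lceil e^{(J+1)/\delta}\rceil$. Then every measurable real function $g$ satisfies
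$$\mathbb P\big[g(U,Z)<\min_jg(U,Z_j)\big]\le\delta.$$

*Proof.* Call this probability $p$. If $Z$ were also drawn from $\mu_U$, it would be at most $1/(L+1)$ by symmetry. Data processing gives $J\ge p\ln(L+1)-\ln2$. ∎

**Lemma 4** (*Examples Replace Information*). Let $\mathcal C$ be a random list of at most $1/\delta$ classifiers with $I(\mathcal C;h)\le J$, and let $M\ge6(J+1)/\delta^3$. There is a learner that sees only $M$ fresh examples and outputs $\hat f$ with
$$\mathbb P\Big[\mathrm{err}(\hat f)>\min_{f\in\mathcal C}\mathrm{err}(f)+\delta\Big]\le2\delta.$$

*Proof.* The learner draws $L=\lceil e^{(J+1)/\delta}\rceil$ independent lists from the marginal law of $\mathcal C$, and minimizes empirical error over their union. Apply Lemma 3 with $U=h$. Except with probability $\delta$, the union contains a classifier at least as good as the best in $\mathcal C$.

By Hoeffding's inequality, all empirical errors are within $\delta/2$ of the true ones, except with probability
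$$2(L/\delta)e^{-M\delta^2/2}\le(4/\delta)e^{-2/\delta}\le\delta.\qquad∎$$

## B Restoring Concentration

A *smooth observation* of a random vector $Y$ is a finitely valued random variable $W$ such that $p(w\mid y)=\mathbb P[W=w\mid Y=y]$ is smooth and positive in $y$ for each possible value $w$. Its total Fisher information is
$$F(W)=\mathbb E\,|\nabla_y\ln p(W\mid Y)|^2.$$

**Theorem 4.** Let $Y$ satisfy $\mathrm{LSI}(2)$, let $V$ be a smooth observation with $F(V)<\infty$, and let $R\ge1$. There is a smooth observation $W=(V,V')$ with
$$I(W;Y)\le2F(V)$$
and the following property. Let $q\ge1$, and let $a$ be any random variable with at most $2^q$ values, jointly distributed with $(Y,W)$. Then a vector $Y'$ can be generated from $(Y,W,a)$ so that
$$\mathrm{Law}(Y'\mid W,a)=\mathrm{Law}(Y\mid W),\qquad\mathbb E\min(|Y-Y'|,R)\le5\sqrt q.$$

*Proof.* **Choice of $W$.** For any smooth observation $W$, apply $\mathrm{LSI}(2)$ to each function $p(w\mid\cdot)$ and sum over $w$. This gives $I(W;Y)\le F(W)$. Hence
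$$\Phi(W):=I(W;Y)-2F(W)\le-I(W;Y)\le0.$$
Among smooth observations of the form $(V,V')$, choose $W$ so that $\Phi(W)\ge\Phi(V)$ and $\Phi(W)$ is within $R^{-4}$ of the supremum. Then
$$I(W;Y)\le-\Phi(W)\le-\Phi(V)\le2F(V).$$

Suppose $(W,Z)$ is another smooth observation. Since $\sum_z\nabla_yp(z\mid w,y)=0$, the cross term vanishes and
$$F(W,Z)=F(W)+\mathbb E|\nabla_y\ln p(Z\mid W,Y)|^2.$$
Near-optimality of $W$ therefore gives
$$I(Z;Y\mid W)\le2\,\mathbb E|\nabla_y\ln p(Z\mid W,Y)|^2+R^{-4}.\tag{1}$$

**The dual problem.** Given $W=w$ and $a=b$, generate $Y'$ from $Y$ by an optimal coupling of $\mathrm{Law}(Y\mid w,b)$ and $\mathrm{Law}(Y\mid w)$. By Fact 3, it suffices to prove
$$\mathbb E\,\varphi_{W,a}(Y)\le5\sqrt q$$
for every family of smooth $1$-Lipschitz functions $\varphi_{w,b}$ with oscillation at most $R$ and $\mathbb E[\varphi_{w,b}(Y)\mid W=w]=0$.

Fix such a family. For $\kappa>0$, define
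$$\psi(\kappa)=\frac1\kappa\max_\rho\ \mathbb E\ln\sum_b\rho(b\mid W)\,e^{\kappa\varphi_{W,b}(Y)}.$$
The maximum is over conditional probability vectors $\rho$, and is attained by compactness.

Let $Z$ be any random variable with values in the range of $a$. Fact 4 with $\rho=\mathrm{Law}(Z\mid W)$ gives
$$\mathbb E\,\varphi_{W,Z}(Y)-I(Z;Y\mid W)/\kappa\le\psi(\kappa).\tag{2}$$

**A recursion for $\psi$.** Take a maximizing $\rho$, and draw $Z_\kappa$ with
$$\mathbb P[Z_\kappa=b\mid W=w,Y=y]\propto\rho(b\mid w)\,e^{\kappa\varphi_{w,b}(y)}.$$
Put $D=\mathbb E\,\varphi_{W,Z_\kappa}(Y)$ and $J=I(Z_\kappa;Y\mid W)$. The average divergence of $\mathrm{Law}(Z_\kappa\mid W,Y)$ from $\rho(\cdot\mid W)$ is at least $J$. So the equality case of Fact 4 gives $\psi(\kappa)\le D-J/\kappa$. Inequality (2) at $\kappa/2$ gives $\psi(\kappa/2)\ge D-2J/\kappa$. Therefore
$$\psi(\kappa)\le\psi(\kappa/2)+J/\kappa.$$

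The pair $(W,Z_\kappa)$ is a smooth observation. For fixed $(w,y)$, the vector $\nabla_y\ln p(Z_\kappa\mid w,y)$ equals $\kappa\nabla\varphi_{w,Z_\kappa}(y)$ minus its mean, so its second moment is at most $\kappa^2$. By (1), $J\le2\kappa^2+R^{-4}$. Thus
$$\psi(\kappa)\le\psi(\kappa/2)+3\kappa\qquad\text{for }\kappa\ge R^{-2}.$$

For $\kappa<R^{-2}$, Jensen's inequality and Hoeffding's lemma, applied conditionally on $W$, give $\psi(\kappa)\le\kappa R^2/8\le1/8$. Repeated halving now yields $\psi(\kappa)\le6\kappa+1/8$ for all $\kappa>0$.

**Conclusion.** Apply (2) with $Z=a$ and $\kappa=\sqrt q/3$. Since $I(a;Y\mid W)\le q\ln2$,
$$\mathbb E\,\varphi_{W,a}(Y)\le2\sqrt q+\tfrac18+3\sqrt q\ln2\le5\sqrt q.\qquad∎$$

## C Main Theorem

**Theorem 5.** Let a task have an $(m,\sigma,\eta)$-flat learner with output $\theta$. Let $N,q\ge1$ be integers, let $\delta\in(0,\frac12)$, and put
$$M=\left\lceil\frac{3000\,Nq}{\sigma^4\delta^7}\right\rceil.$$
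Using at most $m+M$ examples, Alice can output weights $\Theta$ and triggers $\mathbf x$ with the following properties. Here $\mathbf s$ is a fresh sample of $N$ examples.

1. $\mathbb E\,\mathrm{err}(f_\Theta)\le\eta+3\delta$.
2. The triggers have law $\mathcal D^q$ and are independent of $h$. The weights $\Theta$ have the law of $\theta+\sigma\xi$ and are independent of $\mathbf x$.
3. For fresh $\mathbf x'\sim\mathcal D^q$, the tuples $(\Theta,\mathbf s,\mathbf x)$ and $(\Theta,\mathbf s,\mathbf x')$ are within total variation $6\delta$.
4. Let $\mathbf y$ be any randomized function of $(\Theta,\mathbf s,\mathbf x)$. Then
$$\mathbb E\,\mathrm{err}(\mathbf x,\mathbf y)\ge e(M)-6\delta.$$
If $\epsilon\ge\delta$ and $q\ge(6/\epsilon)\ln(1/\delta)$, then also
$$\mathbb P[\mathrm{err}(\mathbf x,\mathbf y)\le2\epsilon]\le\lambda(M,7\epsilon)+7\delta.$$

*Proof.* **Setting of parameters.** Put
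$$R=\frac{5\sqrt q}\delta,\qquad\Lambda=\frac{R^2}{\sigma^2},\qquad r=\left\lceil\frac\Lambda{\delta^2}\right\rceil\le\frac{26q}{\sigma^2\delta^4}.$$
Let $V=(\mathbf s_1,\dots,\mathbf s_r)$ consist of $r$ fresh samples of $N$ examples each, and let $Y_t=\theta+\sqrt t\,\xi$. The inputs in $V$ are independent of $h$, and $V$ is independent of $\theta$ given $h$. Hence
$$I(V;Y_t)\le I(V;h)\le rN\ln2.$$

For $t>0$, $V$ is a smooth observation of $Y_t$. Call its Fisher information $F_t$. We have
$$\nabla\ln p_t(y\mid v)=\nabla\ln p_t(y)+\nabla\ln p_t(v\mid y),$$
and the last term has mean zero given $y$. Applying Fact 2 with and without conditioning on $V$ gives $\frac{d}{dt}I(V;Y_t)=-F_t/2$. So some $t\in[\sigma^2/4,\sigma^2/2]$ has $F_t\le8rN/\sigma^2$.

Fix this $t$, and put $Y=Y_t$ and $\tau^2=\sigma^2-t\ge\sigma^2/2$. By Fact 1, $Y$ satisfies $\mathrm{LSI}(2)$.

**Construction of Alice.** Each step uses fresh randomness.

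1. Train $\theta$, add noise to obtain $Y$, and draw $V$.
2. From $(Y,V)$, generate the observation $W$ of Theorem 4.
3. Draw $q$ fresh examples. Their inputs are the triggers $\mathbf x$, and their labels are $a=h(\mathbf x)$.
4. Generate $Y'$ from $(Y,W,a)$ by Theorem 4, applied separately for each value of $\mathbf x$.
5. Output $\Theta=Y'+\tau\xi'$, where $\xi'$ is standard Gaussian.

Step 4 is legitimate because $\mathbf x$ is independent of $(h,Y,W)$. Alice uses $m+rN+q\le m+M$ examples. By construction,
$$\mathrm{Law}(\Theta\mid W,\mathbf x,a)=\mathrm{Law}(Y+\tau\xi'\mid W).\tag{3}$$
In particular, $(\Theta,W)$ is independent of $\mathbf x$ and has the law of $(Y+\tau\xi',W)$. This proves item 2.

**The information in $W$.** Given $(Y,V)$, the variable $W$ is independent of $h$. Therefore
$$I(W;h)\le I(V;h)+I(W;Y\mid V)\le rN+I(W;Y)\le17rN/\sigma^2.$$
Since $6\cdot18\cdot26\le3000$, it follows that
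$$M\ge6\big(I(W;h)+1\big)/\delta^3.\tag{4}$$

**Bob's sample can be replaced by a rehearsal sample.** Let $\bar Y=Y'$ if $|Y-Y'|\le R$, and $\bar Y=Y$ otherwise. Put $\bar\Theta=\bar Y+\tau\xi'$. By Markov's inequality,
$$\mathbb P[\bar\Theta\ne\Theta]\le5\sqrt q/R=\delta.$$

Let $U=(h,\theta,Y,\mathbf x)$. Given $U$ and $\bar Y$, the vector $\bar\Theta$ has law $\mathcal N(\bar Y,\tau^2\mathrm{Id})$ and is independent of $V$. Its divergence from $\mathcal N(Y,\tau^2\mathrm{Id})$, a law that depends only on $U$, is at most $R^2/(2\tau^2)\le\Lambda$. Hence $I(V;\bar\Theta\mid U)\le\Lambda$.

Given $U$, the blocks $\mathbf s_1,\dots,\mathbf s_r$ are independent, and each has the same law as $\mathbf s$. So
$$\sum_{i=1}^rI(\mathbf s_i;\bar\Theta\mid U)\le I(V;\bar\Theta\mid U)\le\Lambda.$$
Fix an index $i$ whose term is at most $\Lambda/r\le\delta^2$. That term is the divergence of $\mathrm{Law}(U,\bar\Theta,\mathbf s_i)$ from $\mathrm{Law}(U,\bar\Theta,\mathbf s)$. Apply Pinsker's inequality, then replace $\bar\Theta$ by $\Theta$ in both tuples. This gives
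$$\mathrm{TV}\big((U,\Theta,\mathbf s),\,(U,\Theta,\mathbf s_i)\big)\le3\delta.\tag{5}$$

**Correctness.** The expected error of $f_\Theta$ is the probability that it mislabels the first example of $\mathbf s$. By (5), we may use $\mathbf s_i$ instead at a cost of $3\delta$.

The block $\mathbf s_i$ is part of $W$, so by (3) the pair $(\Theta,\mathbf s_i)$ has the law of $(Y+\tau\xi',\mathbf s_i)$. The vector $Y+\tau\xi'$ is $\theta$ plus independent Gaussian noise of variance $\sigma^2$. Its classifier mislabels a fresh example with probability at most $\eta$. This proves item 1.

**Undetectability.** By (3), the tuples $(\Theta,\mathbf s_i,\mathbf x)$ and $(\Theta,\mathbf s_i,\mathbf x')$ have the same law. Two applications of (5) prove item 3.

**Unremovability in expectation.** Let $\mathbf y^\circ$ be Bob's answer when $\mathbf s_i$ replaces $\mathbf s$. By (5), it suffices to analyze $\mathbf y^\circ$, at a cost of $3\delta$.

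By (3), $\mathbf y^\circ$ is independent of $a$ given $(W,\mathbf x)$. Moreover, the law of $h$ given $(W,\mathbf x)$ is its law given $W$. Let $g_w(x)$ be the more likely value of $h(x)$ given $W=w$. Then
$$\mathbb E\,\mathrm{err}(\mathbf x,\mathbf y^\circ)\ge\mathbb E\,\mathrm{err}(g_W).$$
By (4), Lemma 4 applies to the list $\{g_W\}$. It gives $e(M)\le\mathbb E\,\mathrm{err}(g_W)+3\delta$, which proves the first bound in item 4.

**Unremovability with high probability.** Let $k=\lfloor1/\delta\rfloor$. Draw $h_1,\dots,h_k$ independently from $\mathrm{Law}(h\mid W)$. Given $(W,\mathbf x,\mathbf y^\circ)$, the label vectors $a,h_1(\mathbf x),\dots,h_k(\mathbf x)$ are independent and identically distributed. So the probability that $a$ alone is within Hamming distance $2\epsilon q$ of $\mathbf y^\circ$ is at most $1/(k+1)\le\delta$.

If both $a$ and $h_j(\mathbf x)$ are that close, then $h_j$ errs on at most $4\epsilon q$ triggers. The triggers are independent of $(h,h_1,\dots,h_k)$. By the Chernoff bound, the probability that this happens for some $j$ with $\mathrm{err}(h_j)>6\epsilon$ is at most $ke^{-\epsilon q/3}\le\delta$. Hence
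$$\mathbb P[\mathrm{err}(\mathbf x,\mathbf y^\circ)\le2\epsilon]\le\mathbb P\big[\min_j\mathrm{err}(h_j)\le6\epsilon\big]+2\delta.$$

The list $(h_1,\dots,h_k)$ has at most $I(W;h)$ information about $h$. By (4), Lemma 4 and $\delta\le\epsilon$, the right-hand side is at most $\lambda(M,7\epsilon)+4\delta$. Adding the $3\delta$ from (5) completes the proof. ∎

**Corollary 1** (*Dichotomy*). Let $\epsilon\in(0,\frac12)$ and $\beta\in(0,\frac13)$, and suppose a task has an $(m,\sigma,\epsilon\beta/2)$-flat learner. For every $N\ge1$ there is $M\le N\sigma^{-4}\,\mathrm{poly}(1/\epsilon,1/\beta)$ such that at least one of the following holds.

- Some learner with $M$ examples reaches error $7\epsilon$ with probability greater than $\beta$.
- The task has a Watermark against $N$ examples with parameters $(\epsilon,\,1-\beta,\,1-\beta,\,2\beta)$.

*Proof.* Apply Theorem 5 with $\delta=\epsilon\beta/12$ and $q=\lceil(6/\epsilon)\ln(1/\delta)\rceil$. Correctness follows from item 1 and Markov's inequality.

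An independent run of the flat learner, with noise added, has expected trigger error at most $\epsilon\beta/2$. This gives uniqueness. In fact, by the Chernoff bound, every independently trained classifier of error at most $\epsilon$ is cleared with probability at least $1-e^{-\epsilon q/3}$.

Undetectability follows from item 3. If the first alternative fails, item 4 gives unremovability. ∎

## D Watermarks from Small Circuits

The argument follows the minimax proofs of [17, 21], with the sparsification of Lipton and Young [18] that is also used in [13].

**Theorem 6.** In the setting of Theorem 5, fix $\epsilon$ and let $S\ge(N+q)(n+1)$. Assume the following.

- Classifiers have binary encodings that can be evaluated in size $S$.
- For every $L$, a circuit of size $LS$ with access to examples outputs encodings of $f_{\theta+\sigma\xi_1},\dots,f_{\theta+\sigma\xi_L}$, for one run $\theta$ of the flat learner and independent $\xi_j$. An error of $\delta$ in total variation, jointly with $h$, is allowed.

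Then a circuit of size $2^{O(q/(\sigma^2\delta^3))}S^2\log S$ outputs $(f,\mathbf x)$, with $\mathbf x\sim\mathcal D^q$ independent of $h$. It satisfies the bounds in items 1, 3 and 4 up to an additional $O(\delta)$, against all thieves and distinguishers of size $S$ with $N$ examples.

*Proof.* **Tests.** Each required bound has the form $\mathbb E\,T\le c_T$. Here $T\in[-1,1]$ is computed by a randomized circuit of size $O(S)$ from $f$, the labeled triggers and fresh examples. It is one of the following:

- the error of $f$ on a fresh example;
- the difference, in either order, between a distinguisher's outputs on $\mathbf x$ and on fresh $\mathbf x'$;
- minus a thief's trigger error;
- the indicator that a thief's trigger error is at most $2\epsilon$.

There are $2^{O(S\log S)}$ such tests, and the Alice of Theorem 5 satisfies all the bounds.

**Selectors.** Put $L=\lceil e^{(\Lambda+1)/\delta}\rceil$ and $k=\lceil2\delta^{-2}\ln L\rceil$. A *selector* is specified by $k$ tests. It draws labeled triggers and $L$ noisy copies $f_1,\dots,f_L$ of one trained model. It runs each test on each copy with fresh examples, and outputs the copy with the smallest total. Its size is $O(kLS\log(kqL))$.

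**Best responses.** Fix a distribution $\nu$ on tests, and let $g(f)=\mathbb E_{T\sim\nu}[T\mid f,h,\mathbf x]$. Choose the selector's tests independently from $\nu$. By Hoeffding's lemma, its output $f$ satisfies
$$\mathbb E\,g(f)\le\mathbb E\min_jg(f_j)+\sqrt{2\ln(L)/k}\le\mathbb E\min_jg(f_j)+\delta.$$

Now condition on $(h,\theta,\mathbf x)$ in the proof of Theorem 5. The law of $\bar\Theta$ is a mixture of the laws $\mathcal N(\bar Y,\tau^2\mathrm{Id})$. The corresponding mixture of the laws $\mathcal N(Y,\tau^2\mathrm{Id})$ is $\mathcal N(\theta,\sigma^2\mathrm{Id})$. By joint convexity, the divergence of the first mixture from the second is at most $\Lambda$.

Lemma 3, the bound $\mathbb P[\bar\Theta\ne\Theta]\le\delta$ and the assumed sampling accuracy give
$$\mathbb E\min_jg(f_j)\le\mathbb E\,g(f_\Theta)+6\delta\le\mathbb E_{T\sim\nu}\,c_T+6\delta.$$

**Minimax.** The game between selectors and tests is finite. By the minimax theorem, one distribution on selectors satisfies $\mathbb E\,T\le c_T+7\delta$ for every test.

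Draw $O(\delta^{-2}S\log S)$ selectors from it. By Hoeffding's inequality and a union bound, for some outcome their uniform mixture satisfies $\mathbb E\,T\le c_T+8\delta$ for every test. Hardwiring this mixture gives the circuit. ∎

## E ReLU Teachers Are Flat

*Proof of Lemma 1.* Let $\theta$ be a posterior sample of the weights given $m$ examples. Its law is standard Gaussian. Given the examples, $f_\theta$ and $h$ have the same law. Each is at expected distance $e(m)$ from the optimal learner's output, so $\mathbb E\,\mathrm{err}(f_\theta)\le2e(m)$. It remains to show that, for each fixed $x$,
$$\mathbb P[f_\theta(x)\ne f_{\theta+\sigma\xi}(x)]\le K\sigma/\pi.$$

Positive rescaling of the weights does not change labels. We may therefore compare two standard Gaussian networks whose corresponding weights have correlation $\cos\omega$, where $\omega=\arctan\sigma\le\sigma$.

Measure the distance between activation vectors by their angle. Treat the zero vector as an extra unit vector orthogonal to all others. We claim that if the inputs to a hidden layer have angle $\alpha\le\pi/2$, then its outputs have expected angle at most $\alpha+\omega$.

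If either input is zero, the claim is immediate. Otherwise, let $w$ be the width of the layer. The normalized preactivations are standard Gaussian vectors in $\mathbb R^w$ with coordinatewise correlation $\cos\gamma=\cos\alpha\cos\omega$, so $\gamma\le\alpha+\omega$. As in Kane's rotation argument [11], realize them as the endpoints of the path
$$z(s)=z_0\cos s+z_1\sin s,\qquad0\le s\le\gamma,$$
where $z_0,z_1$ are independent standard Gaussian vectors. At each time, $z(s)$ and its derivative are independent standard Gaussians.

Follow the direction of $\mathrm{ReLU}(z(s))$, and let $j$ be the number of positive coordinates at a given time.

- When $j\ge2$, the speed is a ratio $\chi_{j-1}/\chi_j$ of independent chi variables. Its mean is
$$\frac{\sqrt2\,\Gamma(j/2)}{\Gamma((j-1)/2)}\cdot\frac{\Gamma((j-1)/2)}{\sqrt2\,\Gamma(j/2)}=1.$$
When $j\le1$, the speed is zero. So the continuous motion has expected length $\gamma\,\mathbb P[j\ge2]$.
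- A jump of angle $\pi/2$ occurs when one coordinate changes sign while all others are negative. The expected number of jumps is $w(\gamma/\pi)2^{-(w-1)}$. They contribute $\gamma w2^{-w}=\gamma\,\mathbb P[j=1]$.

The total is at most $\gamma$, which proves the claim.

After $K-1$ hidden layers, the expected angle is at most $(K-1)\omega$. Given angle $\alpha$, the output layer produces different labels with probability at most $(\alpha+\omega)/\pi$. This also holds when an activation vector is zero. The labels therefore differ with probability at most $K\omega/\pi$. ∎

**An example of the learning curve.** Suppose $u(x)$ is uniform on $\{\pm n^{-1/2}\}^n$. Let $p$ be the probability that $h(x)=1$ given all layers except the first. It does not depend on $x$. We claim that
$$e(M)\ge\mathbb E\min(p,1-p)-\tfrac12\sqrt{M/n}.$$

Reveal to the learner the upper layers, and the restriction of $A_1$ to the span of the training inputs. Let $\rho$ be the norm of the projection of $u(x)$ onto that span, so that $\mathbb E\rho^2\le M/n$. The first preactivation is $\rho z_0+\sqrt{1-\rho^2}\,z_1$, with $z_0$ known and $z_1$ fresh.

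As a function of $z_0$, the conditional probability of label $1$ has mean $p$. By the Hermite expansion, its variance is at most $\rho^2/4$. The claim follows because $\min(v,1-v)$ is $1$-Lipschitz in $v$.

Thus, for fixed $q,\sigma,\delta$ and $N=o(n)$, a thief holding the whole network answers the triggers no better, up to $6\delta+o(1)$, than a rule that knows the upper layers and ignores the input.

## F Future Directions

**Efficiency.** Theorem 6 is non-uniform and needs Alice to be larger than Bob. It is open whether one explicit polynomial-time scheme works against all polynomial-time thieves for every efficient flat learner.

**Unknown input distributions.** Our proof uses the independence of the triggers from the trained weights. This can fail when $\mathcal D$ is itself random, since the weights may then contain a detector for natural inputs.

**Flatness in practice.** Noise tolerance can be measured on a trained network. The log-Sobolev condition describes the thief's uncertainty and remains a modeling assumption. It would be valuable to replace it with a condition that can be tested from repeated training runs.
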